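\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress,square,comma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}

\begin{document}
\begin{frontmatter}

\title{The computational cost of relative error estimation in Gaussian single index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the multiplicative single index model with $p$ standard Gaussian covariates and errors whose law may depend on all of them. For every continuous link and every weakly compact convex class of error laws we define a sequence of accuracies $\sigma_k$. From $p^{\max(k,2)/2}$ observations, a polynomial time method finds a subspace of bounded dimension whose distance from the index is at most $\sigma_k$ plus any fixed tolerance. Efficient statistical query algorithms cannot improve on $\sigma_k$ below sample size $p^{(k+1)/2}$. Both statements hold up to logarithmic factors. For the product relative error criterion, with an unknown bounded smooth link and bounded conditional second moments of the relative errors, a second stage attains the rate $(p/n)^{1/2}$ once $\sigma_k=0$. We then classify the strictly convex criteria that grow no faster than this one. If the criterion fits the mean of a power or of the logarithm of the response, a generic bounded uniformly continuous link has $\sigma_1=0$. For every other criterion, including the product and the sum of relative errors, a generic such link admits no consistent statistical query algorithm of polynomial complexity.
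\end{abstract}

\end{frontmatter}

\section{Introduction}

When a response is positive, a prediction error is often judged as a fraction of the response or as a fraction of the prediction. Criteria built from these fractions do not depend on the unit of measurement. Their sum gives the least absolute relative error (LARE) estimate \cite{CGLY}, and their product gives the least product relative error (LPRE) estimate \cite{CLWY}. Wang, Chen and Wu \cite{WCW} applied the second criterion to the model
\begin{equation}\label{model}
Y_i=\exp\{g(X_i^\tau\beta_0)\}\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
in which the link $g$ and the unit vector $\beta_0\in\R^p$ are unknown. The criterion is
\begin{equation}\label{lpre}
LPRE(\beta,g)=\sum_{i=1}^n\big\{Y_ie^{-g(X_i^\tau\beta)}+Y_i^{-1}e^{g(X_i^\tau\beta)}-2\big\},
\end{equation}
and its expectation is minimized at the true parameters when
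\begin{equation}\label{centre}
E(\varepsilon-\varepsilon^{-1}\mid X)=0.
\end{equation}

The method of \cite{WCW} still relies on least squares. The link is smoothed on the logarithmic scale, the iteration starts from an existing estimator such as that of \cite{XTLZ}, and the theory assumes, in addition to \eqref{centre}, that
\begin{equation}\label{logcentre}
E(\log\varepsilon\mid X)=0.
\end{equation}
To be an alternative to least squares, relative error estimation should work under \eqref{centre} alone. The two conditions differ by more than an intercept only when the law of $\varepsilon$ varies with $X$. In that case $Y$ need not depend on $X$ through any projection of low dimension. We ask how many observations are then needed to compute the index, and how the answer depends on the criterion. Throughout, $X\sim N(0,I_p)$, as in the simulations of \cite{WCW}, and $p$ may grow with $n$.

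Much is known for Gaussian covariates. Under \eqref{logcentre}, linear regression of $\log Y$ on $X$ finds the index unless $E\{Zg(Z)\}=0$ for $Z\sim N(0,1)$ \cite{Bri,LD}. If $Y$ depends on $X$ only through the index, the sample size for efficient estimation is governed by the generative exponent of Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB}. This theory was extended to several indices in \cite{DLB} and to large noise in \cite{DKLM}. There, an exponent above one requires an exact cancellation, so it is exceptional. Recovery under contamination is studied in \cite{DCB} for a class of links with exponent at most two. For halfspaces, noise that depends on $X$ is known to be able to mask moments \cite{Mas}. The closest general results are those of Diakonikolas and coauthors \cite{DIKZ,DIKR} on prediction under adversarial label noise. They relate conditional moments of degree $m$ to algorithms of complexity $p^{O(m)}$ and to statistical query lower bounds $p^{\Omega(m)}$.

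This paper makes three contributions. First, for every continuous link and every weakly compact convex class of conditional error laws, we give upper and lower bounds that match in the power of $p$ and in the limiting accuracy. Second, for bounded smooth links and bounded conditional second moments of $\varepsilon^{\pm1}$, we give a scale invariant two-stage estimator that needs \eqref{centre} but not \eqref{logcentre}. It uses no initial value and attains the rate $(p/n)^{1/2}$ above the threshold. Third, we prove a dichotomy for strictly convex criteria growing no faster than LPRE. If the errors are centred by \eqref{logcentre}, or by giving one of the two signed relative errors mean zero, hard links are exceptional. If they are centred by LPRE, by LARE, or by any other criterion that is not a power criterion (defined below), hard links are generic in the uniform norm.

The lower bounds concern statistical query algorithms and polynomial tests of low degree. These are the usual models in this literature, and they do not cover all polynomial time algorithms.

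Section 2 describes the procedure and states the theorems. Section 3 works out two examples, and Section 4 concludes. The conditions and the proofs are in the Appendix.

\section{Methodologies}

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$ from \eqref{model}, with $X\sim N(0,I_p)$. Write $U=\log Y$ and $u=\log\varepsilon$. We assume only that the law of $u$ given $X=x$ lies in a fixed weakly compact convex class $\cE$. It may vary with $x$ in any measurable way.

The main examples come from criteria. A scale invariant loss is a function $\rho$ of the logarithmic residual. For $M>1$ put
\[
\cE_{\rho,M}=\Big\{F:\ \int\cosh(2u)\,dF\le M,\quad t=0\text{ minimizes }\int\rho(u-t)\,dF\Big\}.
\]
LPRE has $\rho(u)=2\cosh u-2$, for which the second requirement is \eqref{centre}. LARE has $\rho(u)=2\sinh|u|$. We call $\rho$ a \emph{power criterion} if $\rho'$ is a positive multiple of
\[
\psi_\lambda(u)=(e^{\lambda u}-1)/\lambda,\qquad \psi_0(u)=u,
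\]
for some $\lambda$. The case $\lambda=0$ gives \eqref{logcentre}. The cases $\lambda=1$ and $\lambda=-1$ give conditional mean zero to the relative errors $\varepsilon-1$ and $1-\varepsilon^{-1}$ respectively, whereas \eqref{centre} gives mean zero to their sum.

Suppose that an algorithm has found the index up to an unknown component of length $\sigma$. Then $X^\tau\beta_0=rW+\sigma Z$ with $r=(1-\sigma^2)^{1/2}$, where $W$ is a known coordinate and $Z$ is an unknown one. The errors may be able to conceal $Z$. Let $h_j$ be the orthonormal Hermite polynomials. We say that $\sigma\in(0,1]$ is \emph{$k$-hidden} if there are random variables $(W,Z,u)$ such that $(W,Z)\sim N(0,I_2)$, the law of $u$ given $(W,Z)$ lies in $\cE$, and
\begin{equation}\label{hidden}
E\{h_j(Z)\mid W,U\}=0,\quad 1\le j\le k,\qquad\text{where } U=g(rW+\sigma Z)+u.
\end{equation}
With $\sup\emptyset=0$ and $\min\emptyset=\infty$, define
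\[
\sigma_k(g)=\sup\{\sigma:\sigma\text{ is $k$-hidden}\},\qquad k^*(g)=\min\{k\ge1:\sigma_k(g)=0\}.
\]
For a set $\cG$ of links, let $\sigma_k(\cG)=\sup_{g\in\cG}\sigma_k(g)$. These quantities depend on $\cE$ but not on $p$. If $\cE$ is a single law and $\sigma=1$, then \eqref{hidden} says that the generative exponent exceeds $k$. Conditioning on a known coordinate follows \cite{DLB,DIKZ,DIKR}.

\subsection{Two-stage estimation procedure}

The first stage (Step 1) reduces the dimension and uses neither the link nor the criterion. Let $H_j$ be the symmetric Hermite tensor, defined by $\langle H_j(x),v^{\otimes j}\rangle=h_j(v^\tau x)$ for unit vectors $v$. Given a subspace $V$, let $X_\perp$ be the projection of $X$ on $V^\perp$, and let $d=\dim V^\perp$. For $a\in V$ and $b\in\R$ put
\begin{equation}\label{T}
T=T_{j,a,b}=E\{Y^{\ii b}e^{\ii a^\tau X}H_j(X_\perp)\},
\end{equation}
arranged as a complex $d\times d^{j-1}$ matrix. Fix integers $k,R\ge1$, and let
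\[
\mathcal B_R=2^{-R}\mathbb Z\cap[-R,R],\qquad D=\big\lceil 2^ke^{R^2}R^2|\mathcal B_R|\big\rceil .
\]

The second stage (Steps 2 and 3) is specific to LPRE. For $L\ge1$ let $\cG_L$ be the set of links such that $|g|\le L$, $|g'|\le L$, $g'$ is $L$-Lipschitz and $\max_{|z|\le L}|g'(z)|\ge1/L$. This stage uses two small constants $\eta$ and $r_0$ that depend only on $L$ and $M$. All nets below have sizes bounded independently of $n$ and $p$.

\medskip\noindent\textbf{Algorithm}
\begin{itemize}
\item[] Step 1: Start with $V$ equal to the first coordinate axis. Take two unused blocks of $N=\lfloor n/(6D)\rfloor$ observations. Let $j$ range over $1,\ldots,k$, $b$ over $\mathcal B_R$, and $a$ over a $1/R$-net of the ball of radius $R$ in $V$. Compute the sample versions $\hat T_1,\hat T_2$ of \eqref{T} on the two blocks, and let $\hat\Gamma$ be the symmetric part of $\operatorname{Re}(\hat T_1\hat T_2^*)$. If some $\hat\Gamma$ has an eigenvalue above $3/R^2$, add one corresponding eigenvector to $V$ and repeat. Stop if there is none, if $V=\R^p$, or after $D$ rounds. Call the result $\hat V$.

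\item[] Step 2: On $\lfloor n/3\rfloor$ unused observations, minimize $\min_cLPRE(\beta,g+c)$. Here $\beta$ ranges over an $\eta$-net of the unit sphere of $\hat V$, and $g$ over an $\eta$-net of $\cG_L$ in the Gaussian $L^2$ norm. Call the minimizer $(\tilde\beta,\tilde g)$. Let $z_0$ maximize $|\tilde g'|$ on $[-L,L]$, let $s$ be the sign of $\tilde g'(z_0)$, and put $\mathcal I=\{z:|z-z_0|\le1/(8L^2)\}$.

\item[] Step 3: Put $\vartheta=1-1/(4L^2M)$ and $t_n=\lceil\log n/\log(1/\vartheta)\rceil$. Start at $\beta=\tilde\beta$. For $t=1,\ldots,t_n$, take $N_t=\lfloor(1-\sqrt\vartheta)\vartheta^{(t_n-t)/2}n/4\rfloor$ unused observations. Sort those with $X_i^\tau\beta\in\mathcal I$ by this value, and form as many disjoint pairs $(i,j)$ of neighbours as possible, say $K$. Compute
\[
\hat S=\frac{s}{2K}\sum_{(i,j)}\Big(\frac{Y_i}{Y_j}-\frac{Y_j}{Y_i}\Big)(I_p-\beta\beta^\tau)(X_i-X_j),
\]
with $\hat S=0$ if $K=0$. Project $\beta+\hat S/(2LM)$ on the ball of radius $r_0$ about $\tilde\beta$, and normalize it to obtain the next $\beta$. The last iterate is $\hat\beta$.
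\end{itemize}

\noindent\textbf{Remark}
The output does not change when $Y$ is multiplied by a constant. For fixed tuning constants the running time is polynomial in $n$ and $p$, although the constants are large. Enlarging a subspace by conditional moments is the scheme of \cite{DIKZ,DIKR}. Products of independent unfolded Hermite tensors come from \cite{DLB}, where the response depends on boundedly many directions. Our bound on the number of rounds adapts the influence argument of \cite{Agn}. Step 3 is a multiplicative form of the differencing of neighbours in \cite{Yat}.

\subsection{Main theorems}

Conditions C1--C4 are listed in the Appendix. For $n\ge3$ put
\[
\Delta_k=p^{\max(k,2)/2}(\log n)^{k+2}/n .
\]
Constants never depend on $n$, $p$, $\beta_0$ or the way the error law varies with $X$.

\begin{thm}\label{upper}
Assume \textup{C1} and \textup{C2} (Gaussian covariates, a compact convex error class, and a compact set $\cG$ of continuous links). Let $k\ge1$ and $\eta>0$. For every sufficiently large $R$ there is a constant $C$ such that, uniformly over $g\in\cG$, Step 1 returns a subspace of dimension at most $D+1$ with
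\[
P\{\dist(\beta_0,\hat V)>\sigma_k(\cG)+\eta\}\le C\Delta_k .
\]
\end{thm}

A statistical query algorithm with sample parameter $n$ sees the law of $(X,Y)$ through the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX}. It submits functions $\phi$ with values in $[0,1]$, possibly adaptively and at random. If $\mu=E\phi(X,Y)$, the oracle may return any number within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu$. Let $e_1$ be the first coordinate vector.

\begin{thm}\label{lower}
Let $\cE$ be as in \textup{C1}, let $g$ be continuous, and suppose that $\sigma=\sigma_k(g)>0$. For each unit $v\perp e_1$ there is a law $P_v$ satisfying \eqref{model} and \textup{C1}, with index $\beta_v=(1-\sigma^2)^{1/2}e_1+\sigma v$, such that the following holds. There are constants $c_k,C_k>0$, depending only on $k$, such that whenever $q\ge2$ is even and $1\le n\le c_k(p/q)^{(k+1)/2}$:
\begin{itemize}
\item[\textup{(i)}] For every algorithm that makes at most $2^q$ queries to $\mathrm{VSTAT}(n)$ and returns a subspace $\hat V$ of dimension at most $m$, there are $v$ and a valid oracle for $P_v$ with
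\[
E\dist^2(\beta_v,\hat V)\ge\sigma^2\Big(1-\frac m{p-1}-2^{-q}\Big).
\]
\item[\textup{(ii)}] Let $P_0$ keep the common law of $(e_1^\tau X,Y)$ under the $P_v$ and make the other covariates independent of this pair. Let $\phi$ be a statistic of $n$ observations, square integrable under $P_0$, which is a polynomial of degree at most $q$ in the other covariates. If $\bar E$ denotes expectation under $P_v$ averaged over uniform $v$, then
\[
(\bar E\phi-E_0\phi)^2\le C_k\,n(q/p)^{(k+1)/2}\var_0\phi .
\]
\end{itemize}
\end{thm}

Take $q$ of order $\log p$. For $k\ge2$ and $n=p^\alpha$ with $k/2<\alpha<(k+1)/2$, the two theorems give the same limiting accuracy $\sigma_k(g)$. Errors that depend on all $p$ covariates are thus no worse, in this sense, than errors that depend on two projections. As in \cite{DPLB,DLB}, the algorithm uses the sample directly, and we do not claim that it can be run through $\mathrm{VSTAT}(n)$ with the same $n$. In almost noiseless problems, lattice methods can beat statistical query bounds \cite{SZB}.

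\begin{thm}\label{rate}
Assume \textup{C1}--\textup{C4} with the LPRE criterion, so that \eqref{centre} holds, $E(\varepsilon^2+\varepsilon^{-2}\mid X)\le2M$, and $\cG$ is a closed subset of $\cG_L$.
\begin{itemize}
\item[\textup{(i)}] There is a finite $k$ with $\sigma_k(\cG)=0$.
\item[\textup{(ii)}] For every such $k$, the tuning constants can be chosen so that, uniformly over $g\in\cG$ and $x>0$,
\[
P\Big\{\min_\pm\|\hat\beta\pm\beta_0\|>x\sqrt{p/n}\Big\}\le C(\Delta_k+x^{-2}).
\]
\item[\textup{(iii)}] An estimator with running time exponential in $p$ satisfies the same bound with $p/n$ in place of $\Delta_k$.
\end{itemize}
\end{thm}

For a smooth link with $k^*\ge3$, a sample of order $p$ therefore contains the information. Our estimator needs about $p^{k^*/2}$ observations, and Theorem \ref{lower} with $k=k^*-1$ gives the same power. The next theorem shows for which criteria such gaps are typical. Let $\mathcal C$ be the Banach space of bounded uniformly continuous links with the uniform norm.

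\begin{thm}\label{dich}
Let $\cE=\cE_{\rho,M}$ as in \textup{C3}, so that $M>1$ is arbitrary and $\rho$ is strictly convex with $\rho(u)=O(\cosh u)$.
\begin{itemize}
\item[\textup{(i)}] If $\rho$ is a power criterion, then $\sigma_1(g)=0$ on an open dense subset of $\mathcal C$.
\item[\textup{(ii)}] Otherwise, for every $k$, we have $\sigma_k(g)>0$ on an open dense subset of $\mathcal C$, and $\sigma_k(g)=1$ on a nonempty open subset. In particular, $k^*(g)=\infty$ on a dense $G_\delta$ subset of $\mathcal C$.
\end{itemize}
\end{thm}

When $k^*(g)=\infty$, Theorem \ref{lower} rules out consistent estimation by any statistical query algorithm whose sample parameter and number of queries are polynomial in $p$. The hard links in (ii) are explicit. For each $k$ and each $g_0\in\mathcal C$, they include $g_0(z)+\epsilon\sin(\omega z)$ with $\epsilon$ small and $\omega$ large. The heteroscedasticity needed is mild: in the proof, the ratios of the conditional error densities to one fixed smooth density can be kept uniformly as close to one as desired.

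The last theorem gives two ways to bound or compute $\sigma_k$. A link has \emph{at most $k$ monotone pieces} if $\R$ is a union of at most $k$ intervals on each of which it is monotone.

\begin{thm}\label{shape}
Assume \textup{C3}, and let $g$ be bounded, continuous and not constant.
\begin{itemize}
\item[\textup{(i)}] Suppose that $\rho$ is differentiable or that $g$ is constant on no interval. If $g$ has at most $k$ monotone pieces, then $\sigma_k(g)=0$.
\item[\textup{(ii)}] For every $k$ and all large $L$, some link in $\cG_L$ with $k+1$ monotone pieces has $\sigma_k=1$.
\item[\textup{(iii)}] For LPRE, $\sigma_k(g)<1$ for every $M$ if and only if there are $q_+,q_-$ in the span of $h_1,\ldots,h_k$ such that $q_+e^g+q_-e^{-g}$ is nonnegative and not identically zero.
\end{itemize}
\end{thm}

Thus monotone links in $\cG_L$ need only a nearly linear sample size under \eqref{centre}. For links in $\cG_L$ with at most $m\ge2$ monotone pieces, and $L$ large, the worst case threshold is $p^{m/2}$ up to logarithms.

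\section{Examples}

\subsection{A link that separates the two centring conditions}

Let $t(z)=\frac13\tanh z$ and $g_\omega(z)=t(z)+\sin(\omega z)$ with $\omega>0$. Under \eqref{logcentre} with bounded conditional variance, $n^{-1}\sum_iX_i\log Y_i$ has mean $E\{Zg_\omega(Z)\}\beta_0$ and total variance $O(p/n)$. Moreover $E\{Zg_\omega(Z)\}\ge E\{Zt(Z)\}>0$. So this average gives the rate $(p/n)^{1/2}$ uniformly in $\omega$.

Now assume \eqref{centre} instead. We claim that there is an absolute constant $M$ such that, for every $k$, $\sigma_k(g_\omega)=1$ for all large $\omega$. Efficient statistical query algorithms then cannot even find a direction correlated with $\beta_0$ at sample size $p^{k/2}$.

Let $\iota_0=1.266\ldots$ and $\iota_1=0.565\ldots$ be the averages of $e^{\sin x}$ and $e^{\sin x}\sin x$ over a period, and put
\[
a_0(z)=\cosh t(z)/\iota_0-\sinh t(z)\sin(\omega z)/\iota_1\in[0.2,1.5].
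\]
Averaging over the phase $\omega z$ turns $a_0e^{\pm g_\omega}$ into $e^{\pm t}(\cosh t\mp\sinh t)=1$. By the Riemann--Lebesgue lemma, $E(h_ja_0e^{\pm g_\omega})\to0$ as $\omega\to\infty$ for $1\le j\le k$. Now let
\[
a(z)=a_0(z)+1_{\{|z|\le1\}}\sum_{l=1}^kh_l(z)\{x_l+y_l\sin(\omega z)\}.
\]
In the limit, the added term contributes $\sum_lE(h_jh_le^{\pm t}1_{\{|Z|\le1\}})(\iota_0x_l\pm\iota_1y_l)$ to these $2k$ expectations. This is a nonsingular linear map of $(x,y)$. For large $\omega$ we can therefore choose $(x,y)=o(1)$ so that $E(h_jae^{\pm g_\omega})=0$ for $1\le j\le k$ and $0.1\le a\le2$. Lemma \ref{three} proves the claim.

\subsection{The link used in the earlier simulations}

The simulations in \cite{WCW} use $g(z)=\sin(2z)+2e^z$. This link has $\sigma_1(g)=0$ for every class in C3. To see this, fix $\sigma>0$ and $W=w$, and recall that $P(|u|>y\mid W,Z)\le2Me^{-2y}$. As $y\to\infty$, the event $Z\le0$ contributes $O(e^{-2y})$ to $E(Z1_{\{U>y\}}\mid W=w)$. The event $Z>0$ contributes at least $\frac12P(Z>C\log y)$, which is of larger order. So \eqref{hidden} fails for $j=1$, and Theorem \ref{upper} applies with a nearly linear sample size. Theorem \ref{rate} does not cover this link, since it is unbounded.

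\section{Conclusion}

For Gaussian covariates and bounded smooth links, the LPRE condition and a second moment bound suffice to estimate the index at the parametric rate. The sample size at which our polynomial time estimator succeeds is given by a moment problem with two Gaussian variables, and its power of $p$ is matched by statistical query and low degree bounds. Among the criteria considered, only power criteria make a generic continuous link easy. Other covariate distributions, the logarithmic factors and practical tuning remain open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

We use the following conditions. Neither $\cE$ nor $\cG$ depends on $n$ or $p$.
\begin{itemize}
\item[C1] (i) $X\sim N(0,I_p)$ and $p\ge2$. (ii) $\cE$ is a nonempty convex set of laws on $\R$, compact under weak convergence. The law of $\log\varepsilon$ given $X=x$ belongs to $\cE$ for every $x$.
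\item[C2] $g\in\cG$, where $\cG$ is a set of continuous functions that is compact under locally uniform convergence. It may consist of one function.
\item[C3] $\cE=\cE_{\rho,M}$, where $M>1$, $\rho$ is strictly convex, and $0=\rho(0)\le\rho(u)\le C\cosh u$.
\item[C4] $\cG$ is a closed subset of $\cG_L$ under locally uniform convergence.
\end{itemize}
The class in C3 is convex and weakly compact, because the moment bound gives tightness and uniform integrability of each $\rho(u-t)$. By the Arzel\`a--Ascoli theorem, $\cG_L$ is compact under locally uniform convergence of both $g$ and $g'$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For standard Gaussian $\xi$ and every complex tensor $S$,
\begin{equation}\label{iso}
E|\langle H_j(\xi),S\rangle|^2\le\|S\|_F^2,
\end{equation}
with equality when $S$ is symmetric.

Let $\mathcal Q$ be the set of laws of $(W,Z,u)$ such that $(W,Z)\sim N(0,I_2)$ and the conditional law of $u$ lies in $\cE$ almost surely. On the space $\mathcal K=\cG\times[0,1]\times\mathcal Q$ of links, values of $\sigma$ and such laws, define
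\[
\Theta_{j,a,b}=E\{e^{\ii(aW+bU)}h_j(Z)\},\qquad U=g(rW+\sigma Z)+u .
\]

\begin{lem}\label{compact}
Assume \textup{C1} and \textup{C2}.
\begin{itemize}
\item[\textup{(i)}] Every mixture of laws in $\cE$ lies in $\cE$. The subset of $\mathcal K$ on which \eqref{hidden} holds is compact. In particular, a positive $\sigma_k(g)$ is itself $k$-hidden.
\item[\textup{(ii)}] Let $\sigma_*>\sigma_k(\cG)$. For all large $R$, every point of $\mathcal K$ with $\sigma\ge\sigma_*$ has $|\Theta_{j,a,b}|>4/R$ for some $1\le j\le k$, $|a|\le R$ and $b\in\mathcal B_R$.
\end{itemize}
\end{lem}

\begin{proof}
By the Hahn--Banach theorem and the Lindel\"of property, $\cE$ is a countable intersection of sets $\{F:\int\varphi_l\,dF\le0\}$ with $\varphi_l$ bounded and continuous. This proves the statement on mixtures. It also shows that the condition on the conditional law is equivalent to $E\{\chi(W,Z)\varphi_l(u)\}\le0$ for all $l$ and all bounded continuous $\chi\ge0$. Hence $\mathcal Q$ is closed. It is tight because the marginal law of $u$ lies in $\cE$. So $\mathcal K$ is compact.

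Each $\Theta_{j,a,b}$ is continuous on $\mathcal K$, by Skorokhod's representation and the uniform integrability of $h_j(Z)$. By uniqueness of Fourier transforms, \eqref{hidden} holds exactly when $\Theta_{j,a,b}=0$ for all $1\le j\le k$, all real $a$ and all dyadic $b$. This proves (i). The sets of points with the property in (ii) are open and increase with $R$. They cover the compact set $\{\sigma\ge\sigma_*\}$, so one of them contains it.
\end{proof}

\begin{lem}\label{matrix}
Fix $V$, $a$, $b$ and $j\le k$. If $N\ge\max(p,3)$, then
\[
E\|\hat T_1\hat T_2^*-TT^*\|^2\le C(\delta+\delta^2),\qquad \delta=p^{\max(k,2)/2}(\log N)^{k+2}/N,
\]
where $C$ depends only on $k$.
\end{lem}

\begin{proof}
We use Theorem I of \cite{Tro}. If $S$ is a sum of independent centred complex $d_1\times d_2$ matrices $S_i$, and $c=4(1+2\lceil\log(d_1+d_2)\rceil)$, then
\[
(E\|S\|^2)^{1/2}\le\{c\max(\|ESS^*\|,\|ES^*S\|)\}^{1/2}+c\,(E\max_i\|S_i\|^2)^{1/2}.
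\]
Let $A$ be the $d\times d^{j-1}$ arrangement of $H_j(X_\perp)$. Let $B$ be a fixed matrix with $d^{j-1}$ rows and $m\le p^k$ columns. For unit vectors $x$ and $y$, \eqref{iso} gives
\[
E\|x^*AB\|^2\le m\|B\|^2,\quad E\|ABy\|^2\le d\|B\|^2,\quad E\|AB\|_F^2\le dm\|B\|^2 .
\]
A real Gaussian polynomial $f$ of degree $j$ satisfies $\|f\|_{2s}^2\le(2s-1)^j\|f\|_2^2$ for $s\ge1$, by hypercontractivity. Apply this to the real and imaginary parts of the entries of $AB$, and use Minkowski's inequality with $s=\log N$. This yields
\[
E\max_{i\le N}\|A_iB\|_F^2\le C(\log N)^jdm\|B\|^2 .
\]
The scalar factor in \eqref{T} has modulus one, so it changes none of these bounds. Centring decreases the second moment matrices and changes the last bound by a constant factor. Since $d\le N$, the quoted inequality gives
\begin{equation}\label{one}
E\|(\hat T_l-T)B\|^2\le C(\log N)^{k+2}\|B\|^2\max(d,m)/N,\qquad l=1,2.
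\end{equation}
Bessel's inequality gives $\|T\|\le\|T\|_F\le1$. Taking $B=I$ in \eqref{one},
\[
E\|\hat T_2\|^2\le2+C(\log N)^{k+2}\max(p,p^{k-1})/N .
\]
Finally, $\hat T_1\hat T_2^*-TT^*=(\hat T_1-T)\hat T_2^*+\{(\hat T_2-T)T^*\}^*$. Apply \eqref{one} with $m=d$ to both terms, conditioning on $\hat T_2$ in the first.
\end{proof}

\begin{lem}\label{influence}
For each $b$ there is a nonnegative quadratic form $Q_b$ on $\R^p$, of trace at most one, such that for every subspace $V$, every $a\in V$, every $x\in V^\perp$ and every $j\ge1$,
\[
\|x^\tau T_{j,a,b}\|^2\le2^je^{\|a\|^2}Q_b(x).
\]
\end{lem}

\begin{proof}
Put $S_l=E\{Y^{\ii b}H_l(X)\}$, and let $S_l[x]$ be its contraction with $x$ in one position. The form $Q_b(x)=\sum_{l\ge1}\|S_l[x]\|_F^2$ has trace $\sum_{l\ge1}\|S_l\|_F^2\le1$, by Bessel's inequality. The case $a=0$ is immediate. Otherwise write $a=\alpha w$ with $\alpha=\|a\|$. In $L^2$,
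\[
e^{\ii a^\tau X}=e^{-\alpha^2/2}\sum_{l\ge0}\frac{(\ii\alpha)^l}{\sqrt{l!}}\,h_l(w^\tau X).
\]
Since $w\in V$, the tensor $h_l(w^\tau X)H_j(X_\perp)$ is obtained from $\binom{l+j}{j}^{1/2}H_{l+j}(X)$ by contracting $l$ positions with $w$ and projecting the others on $V^\perp$. These operations do not increase the Frobenius norm. Therefore
\[
\|x^\tau T_{j,a,b}\|\le e^{-\alpha^2/2}\sum_{l\ge0}\frac{\alpha^l}{\sqrt{l!}}\,2^{(l+j)/2}\|S_{l+j}[x]\|_F .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For LPRE, write $a(X)=E(\varepsilon\mid X)=E(\varepsilon^{-1}\mid X)$. Since $a(X)=E(\cosh u\mid X)$, we have $1\le a(X)\le\sqrt M$.

\begin{lem}\label{pair}
Assume the conditions of Theorem \ref{rate}. Let $\beta$ be a unit vector and write $\beta_0=r\beta+\theta$ with $\theta\perp\beta$. Take two independent observations conditioned on $X_l^\tau\beta=w_l$, $l=1,2$, where $|w_1-w_2|\le1$. Put $\xi_l=X_l-w_l\beta$ and $S=\sinh(U_1-U_2)(\xi_1-\xi_2)$. There is a symmetric operator $J$ on $\beta^\perp$, with eigenvalues in $[2,2M]$, such that
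\[
\|ES-g'(rw_1)J\theta\|\le C(|w_1-w_2|+\|\theta\|^2),\qquad E\|S\|^2\le Cp .
\]
Here $C$ depends only on $L$ and $M$.
\end{lem}

\begin{proof}
Let $\Delta=g(rw_1+\theta^\tau\xi_1)-g(rw_2+\theta^\tau\xi_2)$. Independence and \eqref{centre} give the exact identity
\[
E\{\sinh(U_1-U_2)\mid X_1,X_2\}=a(X_1)a(X_2)\sinh\Delta .
\]
Since $|\Delta|\le2L$, Taylor's formula gives $\sinh\Delta=g'(rw_1)\theta^\tau(\xi_1-\xi_2)+\zeta$, where
\[
|\zeta|\le C\{|w_1-w_2|+(\theta^\tau\xi_1)^2+(\theta^\tau\xi_2)^2\}.
\]
The vectors $\xi_1,\xi_2$ are independent and standard Gaussian on $\beta^\perp$. So
\[
J=E\{a(X_1)a(X_2)(\xi_1-\xi_2)(\xi_1-\xi_2)^\tau\}
\]
has the stated eigenvalues. The inner product of $ES-g'(rw_1)J\theta$ with any unit vector is at most $M(2E\zeta^2)^{1/2}$, which gives the first bound. The second follows from $E\{\sinh^2(U_1-U_2)\mid X_1,X_2\}\le C$.
\end{proof}

Let $\psi$ be the right derivative of $\rho$. By convexity, $|\psi(u)|\le C\cosh u$. Put $\ell_t(f)=\int\psi(y-t)f(y)\,dy$.

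\begin{lem}\label{family}
Assume \textup{C3}. There are a smooth positive density $f_0$ with bounded logarithmic derivative, a function $f_1\in C_c^\infty(\R)$ of integral zero, and $t_0\in(0,1)$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] If $f$ is a density with $|f/f_0-1|\le t_0$, and $\ell_t(f)=0$ for some $|t|\le t_0$, then the law with density $f(\cdot+t)$ belongs to $\cE$.
\item[\textup{(ii)}] For $|t|\le t_0$ we have $\ell_t(f_1)\ge1/2$. The function $A(t)=-\ell_t(f_0)/\ell_t(f_1)$ is smooth there, with $A(0)=0$ and $A'>0$.
\item[\textup{(iii)}] If $\rho$ is not a power criterion, there is $f_2\in C_c^\infty(\R)$ of integral zero such that $B(t)=-\ell_t(f_2)/\ell_t(f_1)$ satisfies $tB(t)>0$ for $0<|t|\le t_0$.
\end{itemize}
\end{lem}

\begin{proof}
For the density proportional to $1/\cosh(\nu y)$, the root of $t\mapsto\ell_t$ tends to zero as $\nu\to\infty$. So for large $\nu$ a translate $f_0$ of this density has $\ell_0(f_0)=0$ and $\int\cosh(2y)f_0\,dy<M$. In (i), the equation $\ell_t(f)=0$ is the first order condition of a convex minimization. The moment is at most $(1+t_0)e^{2t_0}\int\cosh(2y)f_0\,dy$, which is below $M$ for small $t_0$.

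As $\psi$ is not constant, we can choose $f_1$ with $\ell_0(f_1)=1$. Smoothness follows from $\ell_t(f)=\int\psi(y)f(y+t)\,dy$. Also $A'(0)=\int f_0\,d\psi>0$. This gives (ii) for small $t_0$.

Suppose that the distributions $1,\psi,\psi'$ are linearly dependent. Then $\psi'=\lambda\psi+c$, so $\psi$ is smooth. Since $\psi(0)=0$, we get $\psi=c\psi_\lambda$, and $\rho$ is a power criterion. In (iii) the three distributions are therefore independent. So we can choose $f_2$ with $\int f_2=\int\psi f_2=0$ and $\int\psi f_2'=-1$. Then $B(0)=0$ and $B'(0)=1$, and we decrease $t_0$ if necessary.
\end{proof}

\begin{lem}\label{three}
Consider LPRE and a bounded continuous link $g$. Suppose that a measurable function $a$, bounded above and away from zero, satisfies
\begin{equation}\label{weight}
E\{h_j(Z)a(Z)e^{\pm g(Z)}\}=0,\qquad1\le j\le k.
\end{equation}
Then $\sigma_k(g)=1$ for some $M$ depending only on upper bounds for $\sup|g|$ and $\sup a/\inf a$.
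\end{lem}

\begin{proof}
Rescale $a$ so that $\inf a=\exp(\sup|g|)$. Then $P_\pm=ae^{\pm g}-1$ are bounded and nonnegative. For a large constant $\Lambda$, the functions
\[
\pi_\pm=\frac{P_\pm+P_\mp/\Lambda}{(\Lambda-1)(1-\Lambda^{-2})}
\]
have sum at most one. Given $(W,Z)$, let $Y$ equal $\Lambda^{\pm1}$ with probabilities $\pi_\pm(Z)$, and equal $1$ otherwise. Then
\[
E(Y^{\pm1}\mid W,Z)=1+(\Lambda-1)(\pi_\pm-\pi_\mp/\Lambda)=ae^{\pm g}.
\]
So $\varepsilon=Ye^{-g(Z)}$ satisfies \eqref{centre}, and $\log\varepsilon$ is bounded. By \eqref{weight}, the three conditional probabilities are orthogonal to $h_1,\ldots,h_k$. This is \eqref{hidden} with $\sigma=1$.
\end{proof}

\medskip\noindent{\bf Proof of Theorem \ref{upper}}

Choose $R$ by Lemma \ref{compact}(ii) with $\sigma_*=\sigma_k(\cG)+\eta$. By enlarging $C$ we may assume that $\Delta_k$ is small, so that $N\ge\max(p,3)$. Put $\Gamma=\operatorname{Re}(TT^*)$, so that $x^\tau\Gamma x=\|x^\tau T\|^2$ for real $x$. Each round uses new data, and the total number of matrices is bounded. Apply Lemma \ref{matrix} conditionally on the earlier rounds. By Markov's inequality, with probability at least $1-C\Delta_k$ every matrix computed satisfies $\|\hat\Gamma-\Gamma\|\le R^{-2}$. We work on this event.

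Each unit vector $x$ added to $V$ has $\|x^\tau T_{j,a,b}\|^2\ge2/R^2$ for some $j,a,b$. By Lemma \ref{influence},
\[
\sum_{b\in\mathcal B_R}Q_b(x)\ge\frac{2}{2^ke^{R^2}R^2}.
\]
The added vectors are orthonormal. The form on the left does not depend on $V$ and has trace at most $|\mathcal B_R|$. So at most $D/2$ vectors are added. Hence the algorithm stops either with $\hat V=\R^p$, when there is nothing to prove, or with $\|\Gamma\|\le4/R^2$ for all matrices of the last round.

In the second case, suppose that $\sigma=\dist(\beta_0,\hat V)\ge\sigma_*$. Write $\beta_0=rw+\sigma v$ with unit vectors $w\in\hat V$ and $v\perp\hat V$. By the statement on mixtures, the law of $(w^\tau X,v^\tau X,u)$ lies in $\mathcal Q$. So $|\Theta_{j,\alpha,b}|>4/R$ for some $j\le k$, $|\alpha|\le R$ and $b\in\mathcal B_R$. Take $a$ in the net with $\|a-\alpha w\|\le1/R$. By the Cauchy--Schwarz inequality,
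\[
\|v^\tau T_{j,a,b}\|\ge|\langle T_{j,a,b},v^{\otimes j}\rangle|\ge|\Theta_{j,\alpha,b}|-\|a-\alpha w\|>3/R .
\]
This contradicts $\|\Gamma\|\le4/R^2$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{lower}}

We use the hidden direction construction of \cite{DKS}. As in \cite{DKRS}, no bound on a chi-square divergence is assumed. By Lemma \ref{compact}(i), there is a law of $(W,Z,u)$ satisfying \eqref{hidden} at $\sigma$. Choose a version of its conditional law that lies in $\cE$ everywhere. Write $X=(W,\xi)$ with $\xi\in\R^d$ and $d=p-1$. Under $P_v$, draw $u$ from this conditional law with $Z=v^\tau\xi$. Put $O=(W,U)$. The law of $(Z,O)$ does not depend on $v$, and $\xi-Zv$ is independent of $(Z,O)$. For small $c_k$, the assumption on $n$ implies $q\le(d-6)/4$.

(i) Fix a query $\phi(\xi,O)$ and put $F(v)=E_v\phi-E_0\phi$. Under $P_0$, expand $\phi=\sum_j\langle\Phi_j(O),H_j(\xi)\rangle$ with symmetric $\Phi_j$. Then $\sum_{j\ge1}E\|\Phi_j\|_F^2\le\var_0\phi$. For $0<s<1$ let
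\[
\phi_s(\xi,O)=E_{\xi'}\phi(s\xi+\sqrt{1-s^2}\,\xi',O),
\]
where $\xi'$ is an independent standard Gaussian vector. Mehler's formula gives
\[
E_v(\phi_s\mid Z,O)=\sum_js^j\langle\Phi_j(O),v^{\otimes j}\rangle h_j(Z).
\]
The tensors $S_j=E\{\Phi_j(O)h_j(Z)\}$ satisfy $\|S_j\|_F^2\le E\|\Phi_j\|_F^2$, and they vanish for $1\le j\le k$ by \eqref{hidden}. Hence
\[
F_s(v):=E_v\phi_s-E_0\phi=\langle S,\Psi(v)\rangle,\qquad S=\bigoplus_{j>k}S_j,\quad\Psi(v)=\bigoplus_{j>k}s^jv^{\otimes j},
\]
with $\|S\|_F^2\le\var_0\phi$. Let $v,v'$ be independent and uniform on the unit sphere. Put $\gamma=v^\tau v'$ and $\kappa(\gamma)=|\gamma|^{k+1}/(1-|\gamma|)$. Since $|\langle\Psi(v),\Psi(v')\rangle|\le\kappa(\gamma)$,
\begin{equation}\label{moment}
EF_s(v)^q=\langle S^{\otimes q},E\Psi(v)^{\otimes q}\rangle\le(\var_0\phi)^{q/2}\{E\kappa(\gamma)^q\}^{1/2}.
\end{equation}

The mixture $\int P_v\,dv$ is absolutely continuous with respect to $P_0$. Indeed, given $O$, it makes $\xi$ rotation invariant, and $\|\xi\|^2=Z^2+\chi^2_{d-1}$ has a density. The bounded functions $\phi_s$ tend to $\phi$ in $L^2(P_0)$ as $s\to1$, and hence in $L^1$ of the mixture. So \eqref{moment} also holds for $F$.

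The density of $\gamma$ is at most $\{d/(2\pi)\}^{1/2}(1-\gamma^2)^{(d-3)/2}$. Also $(1-|\gamma|)^{-1}\le2/(1-\gamma^2)$ and $(d-3)/2-q\ge d/4$. Therefore
\[
E\kappa(\gamma)^q\le2^q\sqrt{\frac d{2\pi}}\int_\R|x|^{(k+1)q}e^{-dx^2/4}dx\le2^{q+1/2}\Big\{\frac{2(k+1)q}{d}\Big\}^{(k+1)q/2}.
\]
By Markov's inequality, for small $c_k$,
\[
P\Big\{F(v)^2>\frac{\var_0\phi}{2n}\Big\}\le2^{1/4}\Big[4n\Big\{\frac{2(k+1)q}d\Big\}^{(k+1)/2}\Big]^{q/2}\le4^{-q}.
\]
Outside this event, $\mu_0=E_0\phi$ is a valid answer for $\mu=E_v\phi$. To see this, note that $\var_0\phi\le\mu_0(1-\mu_0)\le\mu(1-\mu)+|F|$. If $|F|>1/n$, it follows that $F^2\le\mu(1-\mu)/(2n)+F^2/2$, so $F^2\le\mu(1-\mu)/n$.

Let the oracle return $\mu_0$ whenever this is valid, and $\mu$ otherwise. Fix the random seed of the algorithm, and let $V_0$ be its output when every answer is $\mu_0$. By a union bound, $\hat V=V_0$ except on a set of $v$ of measure at most $2^{-q}$. Let $V_1$ be the projection of $V_0$ on $e_1^\perp$. Then $\dist(\beta_v,V_0)\ge\sigma\dist(v,V_1)$ and $E\dist^2(v,V_1)\ge1-m/d$. Averaging over $v$ and the seed proves (i).

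(ii) Expand $\phi=\sum_{\mathbf j}\langle\Phi_{\mathbf j}(O_1,\ldots,O_n),\bigotimes_iH_{j_i}(\xi_i)\rangle$ over $|\mathbf j|=\sum_ij_i\le q$, with $\Phi_{\mathbf j}$ symmetric in each block. The term $\mathbf j$ contributes
\[
\Big\langle E\Big\{\Phi_{\mathbf j}\prod_ih_{j_i}(Z_i)\Big\},\,Ev^{\otimes|\mathbf j|}\Big\rangle
\]
to $\bar E\phi$. This vanishes if some $j_i$ lies in $\{1,\ldots,k\}$. The first tensor has squared norm at most $E\|\Phi_{\mathbf j}\|_F^2$. The second has squared norm $E\gamma^{|\mathbf j|}\le(q/d)^{|\mathbf j|/2}$. By the Cauchy--Schwarz inequality,
\[
(\bar E\phi-E_0\phi)^2\le\big[\{1+\kappa(\sqrt{q/d})\}^n-1\big]\var_0\phi .
\]
For small $c_k$ we have $n\kappa(\sqrt{q/d})\le2n(q/d)^{(k+1)/2}\le1$, and (ii) follows.\qed

\medskip\noindent{\bf Proof of Theorem \ref{rate}}

(i) Suppose that $\sigma\in(0,1)$ is $1$-hidden for some $g\in\cG$. Given $W=w$, take two independent copies of $(Z,U)$. By \eqref{hidden}, $E\{\sinh(U_1-U_2)(Z_1-Z_2)\}=0$ for almost every $w$. Lemma \ref{pair} with $p=2$ then gives $2|g'(rw)|\sigma\le C\sigma^2$ for almost every $w$. As $\sup|g'|\ge1/L$, every $1$-hidden value is at least a constant $\sigma_*>0$ depending only on $L$ and $M$.

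If $\sigma_k(\cG)>0$ for all $k$, the subsets of $\mathcal K$ on which $\sigma\ge\sigma_*$ and \eqref{hidden} holds are nonempty, compact and decreasing in $k$. At a common point, $Z$ has all the standard normal moments given $(W,U)$, so it is independent of $(W,U)$. Then
\[
e^{2g(rW+\sigma Z)}=E(e^U\mid W,Z)/E(e^{-U}\mid W,Z)
\]
does not depend on $Z$. So $g$ is constant, which is impossible in $\cG_L$.

(ii) We may assume that $n$ exceeds a large constant. We choose $r_0$ first, then $\eta$, and then $R$ by Theorem \ref{upper}. Outside an event of probability $C\Delta_k$ we have $\dist(\beta_0,\hat V)\le\eta$.

\emph{Step 2.} Put $m_0(x)=g(x^\tau\beta_0)$, and let $m$ be a candidate regression function. After minimizing over $c$, the criterion is an increasing function of the sample version of
\[
\mathcal L(m)=\{E(Ye^{-m})\,E(Y^{-1}e^{m})\}^{1/2}=\min_cE\{a(X)\cosh(m+c-m_0)\}.
\]
We have
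\[
\tfrac12\var(m-m_0)\le\mathcal L(m)-Ea(X)\le C_0E(m-m_0)^2,
\]
where $C_0$ denotes constants depending only on $L$ and $M$. Some candidate has $E(m-m_0)^2\le C_0\eta^2$. The number of candidates is bounded, and the two sample means have variance $O(1/n)$. So with probability at least $1-C/n$, all sample values are within $\eta^2$ of $\mathcal L$. In that case
\begin{equation}\label{coarse}
\var\{\tilde g(X^\tau\tilde\beta)-g(X^\tau\beta_0)\}\le C_0\eta^2 .
\end{equation}

Replacing $(\beta_0,g)$ by $(-\beta_0,g(-\cdot))$ if necessary, assume that $r=\tilde\beta^\tau\beta_0\ge0$. The variance in \eqref{coarse} is a continuous function of $(g,\tilde g,r)$ on the compact set $\cG_L^2\times[0,1]$. It vanishes only if $r=1$ and $\tilde g'=g'$. Hence, for small $\eta$, \eqref{coarse} implies $\|\tilde\beta-\beta_0\|\le r_0$ and $|\tilde g'-g'|\le1/(4L)$ on $[-L,L]$. Consequently
\begin{equation}\label{slope}
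1/(2L)\le sg'(z)\le L\qquad\text{for }|z-z_0|\le1/(4L^2).
\end{equation}

\emph{Step 3.} Condition on the earlier data. Let $\beta$ be the current iterate, put $\delta=\|\beta-\beta_0\|$, and write $\beta_0=r\beta+\theta$ with $\theta\perp\beta$. Then $1-r=\delta^2/2$ and $\|\theta\|\le\delta$. For $y\ne0$,
\[
\|y-\beta_0\|^2=(\|y\|-1)^2+\|y\|\,\big\|y/\|y\|-\beta_0\big\|^2 .
\]
So normalizing a point of the ball multiplies its squared distance from $\beta_0$ by at most $(1-r_0)^{-1}$. In particular $\delta\le3r_0$. For small $r_0$, \eqref{slope} therefore applies at $z=rw$ for every $w\in\mathcal I$.

Condition also on the values $X_i^\tau\beta$ in the current block. The pairs are then fixed and independent, and their gaps have sum at most one. If $K\ge1$, Lemma \ref{pair} gives
\[
\|E\hat S-\bar J\theta\|\le C_0(\delta^2+1/K),\qquad E\|\hat S-E\hat S\|^2\le C_0p/K,
\]
where $\bar J$ is symmetric on $\beta^\perp$ with eigenvalues in $[1/L,2LM]$. Put $\mu=1/(2L^2M)$. For small $r_0$,
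\begin{align*}
E\Big\|\beta+\frac{\hat S}{2LM}-\beta_0\Big\|^2
&\le\frac{\delta^4}4+\Big\{(1-\mu)\delta+C_0\delta^2+\frac{C_0}K\Big\}^2+\frac{C_0p}K\\
&\le(1-\mu)\delta^2+\frac{C_0p}{K+1}.
\end{align*}
The last bound also holds when $K=0$. Projection on the ball does not increase the distance from $\beta_0$, and $(1-\mu)/(1-r_0)\le\vartheta$ for small $r_0$. The number of observations with $X_i^\tau\beta\in\mathcal I$ is binomial with success probability bounded away from zero. So $E(K+1)^{-1}\le C_0/N_t$. Writing $\delta_t$ for the error after $t$ updates, we obtain $E\delta_t^2\le\vartheta E\delta_{t-1}^2+C_0p/N_t$. All the $N_t$ are at least of order $\sqrt n$, and so
\[
E\delta_{t_n}^2\le\vartheta^{t_n}+\frac{C_0p}n\sum_{t=1}^{t_n}\vartheta^{(t_n-t)/2}\le\frac{C_0p}n .
\]
Markov's inequality proves (ii).

(iii) Omit Step 1 and take $\hat V=\R^p$, so that Step 2 has at most $e^{Cp}$ candidates. In its two sample means, truncate the summands at a large constant. Their second moments are bounded, so the bias can be made an arbitrarily small multiple of $\eta^2$. Hoeffding's inequality and a union bound give \eqref{coarse} with probability at least $1-Ce^{Cp-n/C}$. The failure probability is therefore at most $C'p/n$ for some constant $C'$. Step 3 is unchanged.\qed

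\medskip\noindent{\bf Proof of Theorem \ref{dich}}

(i) For a power criterion, $E\{\psi_\lambda(U)\mid W,Z\}=\psi_\lambda(g(rW+\sigma Z))$. If $\sigma>0$ is $1$-hidden, then
\[
0=E\{Z\psi_\lambda(U)\}=\sigma E\{Z\psi_\lambda(g(Z))\}.
\]
The set of $g\in\mathcal C$ for which the last expectation is nonzero is open. It is dense, because replacing $g$ by $g+\epsilon\tanh$ makes the expectation strictly increasing in $\epsilon$.

(ii) We use the notation of Lemma \ref{family}. Fix $k$, a link $g_0\in\mathcal C$ and a small $\epsilon>0$. We show that, for all large $\omega$, the value $\sigma=\omega^{-1/2}$ is $k$-hidden for every $g\in\mathcal C$ with
\begin{equation}\label{ball}
\sup_z|g(z)-g_0(z)-\epsilon\sin(\omega z)|<1/\omega .
\end{equation}
If $g_0$ is constant, the same argument applies with $\sigma=1$. Since $g_0$ and $\epsilon$ are arbitrary, this gives both open sets, and Baire's theorem gives the last assertion. Below, $o(1)$ refers to $\omega\to\infty$, uniformly in $w\in\R$ and in $g$ satisfying \eqref{ball}.

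Fix $W=w$, and put
\[
G(z)=g(rw+\sigma z)-g_0(rw),\qquad S(z)=\sin(\omega rw+\omega\sigma z),\qquad z_\omega=\omega^{1/4}.
\]
The function $G$ is uniformly bounded. By uniform continuity of $g_0$, we have $G=\epsilon S+o(1)$ on $[-z_\omega,z_\omega]$. Since $\omega\sigma\to\infty$, the Riemann--Lebesgue lemma gives, for every integrable $\varphi(Z)$ and continuous $\chi$,
\begin{equation}\label{average}
E\{\varphi(Z)\chi(S(Z))\}=E\varphi(Z)\cdot\frac1{2\pi}\int_0^{2\pi}\chi(\sin x)\,dx+o(1).
\end{equation}
Choose bounded functions $c_1,\ldots,c_k$ supported in $[-1,1]$ with $E\{c_l(Z)h_j(Z)\}=1_{\{l=j\}}$ for $1\le j,l\le k$. Put
\[
R_j(y)=E\big[h_j(Z)1_{\{|Z|>z_\omega\}}\{f_0(y-G(Z))-f_0(y)\}\big].
\]
Then $\int R_j=0$. Also $|R_j|\le o(1)f_0$, because $f_0$ has bounded logarithmic derivative.

We now define the density of $U-g_0(rw)$ given $W=w$ and $Z=z$. For $|z|>z_\omega$ it is $f(y\mid z)=f_0(y-G(z))$, and we set $\xi_1(z)=\xi_2(z)=0$. For $|z|\le z_\omega$ it is
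\[
f(y\mid z)=f_0(y)-\sum_{l=1}^kc_l(z)R_l(y)+\xi_1(z)f_1(y)+\xi_2(z)f_2(y),
\]
where, for coefficients $x,x'\in\R^k$ still to be chosen,
\[
\xi_2=\sum_{l=1}^kc_l\,(x_l+x_l'S),\qquad
\xi_1=A(G)+B(G)\xi_2+\sum_{l=1}^kc_l\,\frac{\ell_G(R_l)}{\ell_G(f_1)}.
\]
For every $z$, the function $f(\cdot\mid z)$ has integral one and satisfies $\ell_{G(z)}(f(\cdot\mid z))=0$. The terms $c_lR_l$ cancel the contribution of $|Z|>z_\omega$ to the Hermite coefficients. Thus, for $1\le j\le k$,
\begin{equation}\label{coeff}
E\{h_j(Z)f(y\mid Z)\}=f_1(y)E(h_j\xi_1)+f_2(y)E(h_j\xi_2).
\end{equation}

The equations $E(h_j\xi_2)=E(h_j\xi_1)=0$, $1\le j\le k$, form a linear system in $(x,x')$. By \eqref{average} and $Eh_j=0$, its constant term is $o(1)$. Again by \eqref{average}, its matrix is
\[
\begin{pmatrix}I_k&0\\B_0I_k&B_1I_k\end{pmatrix}+o(1),\qquad
B_m=\frac1{2\pi}\int_0^{2\pi}B(\epsilon\sin t)\sin^mt\,dt .
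\]
Lemma \ref{family}(iii) gives $B_1>0$. For large $\omega$ the system therefore has a unique solution. The solution is $o(1)$ and is continuous in $w$. With this choice \eqref{coeff} vanishes for every $y$.

It remains to check that the errors are admissible. For $|z|\le z_\omega$ we have $|G(z)|\le2\epsilon$ and $|f(\cdot\mid z)/f_0-1|\le C\epsilon+o(1)$, with $C$ independent of $\epsilon$. For small $\epsilon$ and large $\omega$, the function $f(\cdot\mid z)$ is thus a density, and Lemma \ref{family}(i) puts the law of $u=U-g(rw+\sigma z)$ in $\cE$. For $|z|>z_\omega$, the density of $u$ is $f_0$. The vanishing of \eqref{coeff} is then exactly \eqref{hidden}.\qed

\medskip\noindent{\bf Proof of Theorem \ref{shape}}

(i) Suppose that $\sigma>0$ is $k$-hidden. Condition on a value $W=w$ at which \eqref{hidden} holds, and put $G(z)=g(rw+\sigma z)$. Let $c$ minimize $E\rho(U-c)$. Some convex combination $\tilde\psi$ of the left and right derivatives of $\rho$ satisfies $E\tilde\psi(U-c)=0$. Put $m(z)=E\{\tilde\psi(U-c)\mid Z=z\}$. By \eqref{hidden}, $m$ is orthogonal to all polynomials of degree at most $k$.

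By strict convexity, $m(z)$ has the strict sign of $G(z)-c$ wherever $G(z)\ne c$. If $\rho$ is differentiable, then $m=0$ on $\{G=c\}$. If $g$ is constant on no interval, that set is finite. The function $G-c$ has at most $k$ sign changes, so some nonzero polynomial $q$ of degree at most $k$ satisfies $q\,(G-c)\ge0$. As $G$ is continuous and not constant, $E\{q(Z)m(Z)\}>0$. This is a contradiction.

(ii) Let $\chi$ be smooth, positive on $(-1,1)$ and zero elsewhere. Let $q$ be the orthogonal polynomial of degree $k$ for the weight $\chi(z)e^{-z^2/2}$, and let $\zeta'=\chi q$. Then $\zeta$ is bounded and has $k+1$ monotone pieces. Gaussian integration by parts gives $E(\zeta h_j)=j^{-1/2}E(\zeta'h_{j-1})=0$ for $1\le j\le k$. For small $\epsilon$ put $g=A^{-1}(\epsilon\zeta)$, which belongs to $\cG_L$ for all large $L$. Given $Z=z$, let $U$ have density $f_0+\epsilon\zeta(z)f_1$. By Lemma \ref{family}, the law of $U-g(z)$ lies in $\cE$. Condition \eqref{hidden} holds with $\sigma=1$.

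(iii) If $\sigma_k(g)=1$ for some $M$, then $E\{h_j(Z)Y^{\pm1}\}=0$ for $1\le j\le k$ under a law satisfying \eqref{hidden}. So $a(z)=E(\varepsilon\mid Z=z)\ge1$ satisfies \eqref{weight}, and no such $q_\pm$ exist.

Conversely, suppose that $\sigma_k(g)<1$ for all $M$. Consider the linear map sending $a\in L^\infty$ to the $2k$ expectations in \eqref{weight}. It maps the open convex cone of functions that are positive and bounded away from zero onto a convex cone that is open in its range. By Lemma \ref{three}, this image does not contain zero. Hence some linear functional is strictly positive on it. That is, there are $q_\pm$ in the span of $h_1,\ldots,h_k$ such that
\[
E\big[a(Z)\{q_+(Z)e^{g(Z)}+q_-(Z)e^{-g(Z)}\}\big]>0
\]
for all such $a$. The continuous function in braces is therefore nonnegative and not identically zero.\qed

\begin{thebibliography}{99}

\bibitem{CGLY} K. Chen, S. Guo, Y. Lin, Z. Ying, Least absolute relative error estimation, J. Amer. Statist. Assoc. 105 (2010) 1104--1112.

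\bibitem{CLWY} K. Chen, Y. Lin, Z. Wang, Z. Ying, Least product relative error estimation, J. Multivariate Anal. 144 (2016) 91--98.

\bibitem{WCW} Z. Wang, Z. Chen, Y. Wu, A relative error estimation approach for single index model, arXiv preprint, September 2016.

\bibitem{XTLZ} Y. Xia, H. Tong, W. K. Li, L.-X. Zhu, An adaptive estimation of dimension reduction space, J. R. Stat. Soc. Ser. B 64 (2002) 363--410.

\bibitem{Bri} D. R. Brillinger, A generalized linear model with ``Gaussian'' regressor variables, in: A Festschrift for Erich L. Lehmann, Wadsworth, 1983, pp. 97--114.

\bibitem{LD} K.-C. Li, N. Duan, Regression analysis under link violation, Ann. Statist. 17 (1989) 1009--1052.

\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, in: Conference on Learning Theory, 2024.

\bibitem{DLB} A. Damian, J. D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500 (2025).

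\bibitem{DKLM} L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard, A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models, arXiv:2603.17896 (2026).

\bibitem{DCB} S. Das, S. Chatterjee, J. Batra, Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption, arXiv:2605.29497 (2026).

\bibitem{Mas} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, N. Zarifis, Learning general halfspaces with general Massart noise under the Gaussian distribution, in: Symposium on Theory of Computing, 2022.

\bibitem{DIKZ} I. Diakonikolas, G. Iakovidis, D. M. Kane, N. Zarifis, Robust learning of multi-index models via iterative subspace approximation, arXiv:2502.09525 (2025).

\bibitem{DIKR} I. Diakonikolas, G. Iakovidis, D. M. Kane, L. Ren, Algorithms and SQ lower bounds for robustly learning real-valued multi-index models, arXiv:2505.21475 (2025).

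\bibitem{Agn} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, N. Zarifis, Agnostic proper learning of halfspaces under Gaussian marginals, in: Conference on Learning Theory, 2021.

\bibitem{Yat} A. Yatchew, An elementary estimator of the partial linear model, Econom. Lett. 57 (1997) 135--143.

\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao, Statistical algorithms and a lower bound for detecting planted cliques, J. ACM 64 (2017), Article 8.

\bibitem{SZB} M. J. Song, I. Zadik, J. Bruna, On the cryptographic hardness of learning single periodic neurons, in: Advances in Neural Information Processing Systems, 2021.

\bibitem{Tro} J. A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, in: High Dimensional Probability VII, Birkh\"auser, 2016, pp. 173--202.

\bibitem{DKS} I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: Symposium on Foundations of Computer Science, 2017.

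\bibitem{DKRS} I. Diakonikolas, D. M. Kane, L. Ren, Y. Sun, SQ lower bounds for non-Gaussian component analysis with weaker assumptions, in: Advances in Neural Information Processing Systems, 2023.

\end{thebibliography}

\end{document}
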